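# On Exact Recovery of Clarke Subdifferentials by Moreau-Yosida Approximation and on the Geometry of the Norm

Claude

*Autonomous unpublished manuscript*

Let $f_n,f$ be $C^{1,1}$ functions on a Banach space. Suppose that, for each $h$, the functions $\langle f_n'(\cdot),h\rangle$ have a common quadratic minorant and converge to $\langle f'(\cdot),h\rangle$ in the sense of Mosco. In suitably normed reflexive spaces, Ovcharova and Gwinner showed that an iterated upper limit of subdifferentials of their Moreau-Yosida approximations lies in the Clarke subdifferential of $\langle f'(\cdot),h\rangle$. We prove that this inclusion holds for all such data if and only if the space is reflexive and its dual norm is weakly locally uniformly rotund, and that it is then always an equality. In these spaces we also recover the limiting subdifferential of any proper Mosco limit of extended-real-valued functions with a common quadratic minorant.

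For quadratically minorized perturbations of size $\varepsilon_n$ of a locally Lipschitz function, we show that a single limit, with parameters $\lambda_n\to0$ and $\varepsilon_n=o(\lambda_n)$, always recovers the Clarke subdifferential if and only if the norm is uniformly Gateaux differentiable. This needs no reflexivity, and $o(\lambda_n)$ cannot be replaced by $O(\lambda_n)$.

---

By Attouch's theorem [1], Mosco convergence of closed convex functions on a reflexive space implies convergence of their subdifferentials. Half of this survives without convexity: Fréchet subgradients of the limit can still be approximated by subgradients of the terms. Results of this type are found in [6], [11] and [13]. The other half is destroyed by oscillations such as $n^{-1}\sin nx$. It is usually restored by a uniform regularity assumption on the sequence, as in Zolezzi [18] and in Levy, Poliquin and Thibault [13].

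Ovcharova and Gwinner [16] remove the oscillations by regularization instead. They take the Clarke subdifferentials of the Moreau-Yosida approximations of $\langle f_n'(\cdot),h\rangle$, and pass to the convexified upper limit, first as $n\to\infty$ and then as $\lambda\to0^+$. Their main result ([16], Theorem 3.1) places the resulting set inside the Clarke subdifferential of $\langle f'(\cdot),h\rangle$. The space is reflexive, the norm is Kadec, and by a standing assumption the norm and its dual are locally uniformly convex. They obtain an equality for convex functions.

In Section 3 we determine the exact range of this theorem. It holds precisely when the space is reflexive and the dual norm is weakly locally uniformly rotund. It then holds with equality and without convexity (Theorem 3.1). The Kadec property is neither necessary nor sufficient. Since the approximations depend on the norm, this is a statement about the given norm and not about renormings. Theorem 3.2 removes the Lipschitz assumption and all convex hulls in the same class of spaces.

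In Section 4 we replace Mosco convergence by a quantitative epigraphical assumption. We can then drop reflexivity and merge the two limits. The exact condition for this is uniform Gateaux differentiability of the norm (Theorem 4.1), and the coupling of the parameters is optimal. Section 5 gives the consequences for the second-order subdifferential of Georgiev and Zlateva [8].

The closest earlier results concern either one fixed function or convex and weakly convex data. For one function, reconstruction formulas are due to Jourani [11] and to Georgiev and Zlateva [9]. Jourani, Thibault and Zagrodny [12] describe the subdifferential of the Moreau envelope for uniformly Gateaux differentiable norms; for distance functions such norms were used by Borwein and Giles [2]. For these norms, Zagrodny [17] recently showed that pointwise convergence of the envelopes of convex functions implies weak\* convergence of their derivatives. Davis and Drusvyatskiy [5] give quantitative estimates for weakly convex functions in finite dimensions. Our contribution is the exact formulas for nonconvex perturbations with no uniform regularity, together with the converse statements that identify the admissible spaces.

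## 1. Notation and basic tools

Let $X\ne\{0\}$ be a real Banach space. Closed balls in $X$ are written $B(x,\delta)$. The closed unit ball and the unit sphere of $X^*$ are $B^*$ and $S^*$. We use both $x^*[h]$ and $\langle x^*,h\rangle$ for the pairing, and $\rightharpoonup$ for weak convergence. Put $\phi=\frac12\|\cdot\|^2$. Its subdifferential is the duality map
$$H(v)=\{v^*:\ \|v^*\|=\|v\|,\ \langle v^*,v\rangle=\|v\|^2\}.$$

We consider two properties of the norm:
$$p,q_n\in S^*,\quad\|p+q_n\|\to2\quad\Longrightarrow\quad q_n\xrightarrow{\omega^*}p,\tag{1}$$
$$p_n,q_n\in S^*,\quad\|p_n+q_n\|\to2\quad\Longrightarrow\quad q_n-p_n\xrightarrow{\omega^*}0.\tag{2}$$
For reflexive $X$, property (1) says that the dual norm is *weakly locally uniformly rotund*. By Šmulyan's theorem ([7], Theorem II.6.7), property (2) holds if and only if the norm of $X$ is *uniformly Gateaux differentiable*.

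As in [16], *epi-convergence* means Mosco convergence. Thus $g_n\overset{\rm epi}{\to}g$ if

- $x_n\rightharpoonup x$ implies $\liminf g_n(x_n)\ge g(x)$, and
- each $x$ has a *recovery sequence* $x_n\to x$ with $\limsup g_n(x_n)\le g(x)$.

Both properties pass to subsequences.

Upper limits of sets are sequential. For instance, $\omega^*\text{-}\limsup_{u\to z,\,n\to\infty}A_n(u)$ consists of the weak\* limits of sequences $u_j^*\in A_{n_j}(u_j)$ with $u_j\to z$ and $n_j\to\infty$. The weak\* closed convex hull is denoted by $\overline{co}^*$. A function is $C^{1,1}$ if it has a locally Lipschitz Gateaux derivative.

We write $g^0(x;k)$ for Clarke's directional derivative, $\partial g$ for the Clarke subdifferential, and $\partial^Fg$ for the Fréchet subdifferential. For a lower semicontinuous $g$ on a reflexive space, the limiting and singular subdifferentials at $x\in\operatorname{dom}g$ are
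$$\partial^Lg(x)=\omega^*\text{-}\limsup_{\substack{y\to x\\ g(y)\to g(x)}}\partial^Fg(y),\qquad \partial^\infty g(x)=\omega^*\text{-}\limsup_{\substack{y\to x,\ t\to0^+\\ g(y)\to g(x)}}t\,\partial^Fg(y).$$

Besides Ekeland's principle, we use the following known results.

**(T1)** ([4], Chapter 2.) Let $g$ be locally Lipschitz. Then $g^0(x;\cdot)$ is the support function of the weak\* compact convex set $\partial g(x)\supset\partial^Fg(x)$, and $g^0(\cdot;k)$ is upper semicontinuous. If $\chi$ is locally Lipschitz and $g+\chi$ has a local minimum at $y$, then $0\in\partial g(y)+\partial\chi(y)$. By Lebourg's theorem, $g(b)-g(a)=\langle u^*,b-a\rangle$ for some $u\in[a,b]$ and $u^*\in\partial g(u)$.

**(T2)** ([3]; [15], Theorem 3.57.) If $X$ is reflexive and $g$ is Lipschitz near $x$, then $\partial g(x)=\overline{co}^*\partial^Lg(x)$.

**(T3)** (Fuzzy sum rule; [15], Theorem 2.33.) Let $X$ be reflexive, $\psi$ lower semicontinuous, and $\chi$ convex and continuous. Suppose $\psi+\chi$ has a local minimum at $w\in\operatorname{dom}\psi$. Then for each $\eta>0$ there are $w_1,w_2\in B(w,\eta)$ with $|\psi(w_1)-\psi(w)|\le\eta$ and $0\in\partial^F\psi(w_1)+\partial\chi(w_2)+\eta B^*$.

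**(T4)** (Hagler and Sullivan [10].) If the norm is smooth, that is, if $H$ is single valued, then $B^*$ is weak\* sequentially compact.

**(T5)** (James; see [14], Section 1.13.) If $X$ is not reflexive, there are unit vectors $v_n$ and functionals $b_j\in S^*$ with $b_j[v_n]\ge\frac12$ for $j\le n$ and $b_j[v_n]=0$ for $j>n$.

## 2. Moreau-Yosida approximations of convergent sequences

The lemmas of this section are of a standard kind, and we prove them in the form needed later. Let $g:X\to\mathbb R\cup\{+\infty\}$ be proper, and suppose that for some $r>0$
$$g(y)\ge-r(1+\|y\|^2)\quad\text{for all }y\in X.\tag{3}$$
We always take $0<\lambda\le1/(8r)$, and put
$$g_\lambda(u)=\inf_{y\in X}\Big\{g(y)+\frac1{2\lambda}\|u-y\|^2\Big\}.$$
For a sequence we write $g_{n,\lambda}=(g_n)_\lambda$. If $g$ is $1$-Lipschitz, then so is $g_\lambda$, and $g_\lambda\ge g-\lambda/2$.

From $\|y\|^2\le2\|u\|^2+2\|u-y\|^2$ we get
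$$g(y)+\frac1{2\lambda}\|u-y\|^2\ge\frac1{4\lambda}\|u-y\|^2-r(1+2\|u\|^2).\tag{4}$$
We call $y$ an *$\eta$-minimizer for $g_\lambda(u)$* if the left side of (4) is at most $g_\lambda(u)+\eta$. In that case, for all $w\in X$,
$$g_\lambda(u+w)-g_\lambda(u)\le\eta+\frac1\lambda\big[\phi(u+w-y)-\phi(u-y)\big].\tag{5}$$
The set of exact minimizers for $g_\lambda(u)$ is denoted by $P_\lambda(u)$.

**Lemma 2.1.** *The function $g_\lambda$ is finite and locally Lipschitz. Let $V$ be open, and suppose that for all $u\in V$ and $\eta>0$ the ball $B(u,\rho\lambda)$ contains an $\eta$-minimizer for $g_\lambda(u)$. Then $\partial g_\lambda(u)\subset\rho B^*$ for $u\in V$.*

**Proof.** By (4) and properness, $g_\lambda$ is bounded on bounded sets. By (4) again, the hypothesis holds on each bounded $V$ for some $\rho$. Under that hypothesis, (5) gives
$$g_\lambda(u+w)-g_\lambda(u)\le\rho\|w\|+\frac{\|w\|^2}{2\lambda}\qquad(u\in V).$$
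Both assertions follow. □

**Lemma 2.2.** *Let $X$ be reflexive. Let proper functions $g_n$ satisfy (3) with a common $r$, and let $g_n\overset{\rm epi}{\to}g$ with $g$ proper.*

(a) *The function $g$ satisfies (3) and is weakly sequentially lower semicontinuous.*

(b) *Let $n_j\to\infty$, $u_j\to z$ and $\eta_j\to0$, and let $y_j$ be an $\eta_j$-minimizer for $g_{n_j,\lambda}(u_j)$. Then along a subsequence $y_j\rightharpoonup y\in P_\lambda(z)$ and $\|u_j-y_j\|\to\|z-y\|$.*

(c) *For fixed $\lambda$ we have $g_{n,\lambda}\overset{\rm epi}{\to}g_\lambda$. If $\lambda_j\to0^+$, then $g_{\lambda_j}\overset{\rm epi}{\to}g$.*

**Proof.** (a) Recovery sequences transfer (3) to $g$. Let $x_j\rightharpoonup x$. Choose $n_1<n_2<\cdots$ and $x_j'\in B(x_j,1/j)$ with $g_{n_j}(x_j')\le g(x_j)+1/j$. Then $x_j'\rightharpoonup x$, so $g(x)\le\liminf g(x_j)$.

(b) Inserting recovery sequences in the infimum gives $\limsup g_{n_j,\lambda}(u_j)\le g_\lambda(z)$. Hence $(y_j)$ is bounded by (4). Along a subsequence, $y_j\rightharpoonup y$ and $\|u_j-y_j\|\to d\ge\|z-y\|$. Therefore
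$$g_\lambda(z)\le g(y)+\frac{\|z-y\|^2}{2\lambda}\le g(y)+\frac{d^2}{2\lambda}\le\liminf g_{n_j,\lambda}(u_j).\tag{6}$$
The last term is at most $g_\lambda(z)$, so equality holds throughout.

(c) In both cases constant sequences are recovery sequences. For the lower estimates it is enough to consider subsequences along which the values converge to a limit less than $+\infty$.

If $u_j\rightharpoonup z$ and $g_{n_j,\lambda}(u_j)$ is bounded above, then $1/j$-minimizers are bounded by (4), and (6) follows as before.

If $u_j\rightharpoonup z$ and $g_{\lambda_j}(u_j)$ is bounded above, then by (4) any $1/j$-minimizers $y_j$ satisfy $\|u_j-y_j\|^2=O(\lambda_j)$. Thus $y_j\rightharpoonup z$, and (a) gives $g(z)\le\liminf g(y_j)\le\liminf g_{\lambda_j}(u_j)$. □

The next lemma is the half of Attouch's theorem that does not need convexity; compare [6], [11] and [13].

**Lemma 2.3.** *Let $X$ be reflexive, let lower semicontinuous proper functions $\psi_j$ epi-converge to $\psi$, and let $x^*\in\partial^F\psi(x)$. For every $\eta>0$ and all large $j$, there are $x_j$ and $x_j^*\in\partial^F\psi_j(x_j)$ such that $\|x_j-x\|$, $|\psi_j(x_j)-\psi(x)|$ and $\|x_j^*-x^*\|$ are at most $3\eta$.*

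**Proof.** Put $\chi(y)=\eta\|y-x\|-\langle x^*,y-x\rangle$. Choose a ball $D=B(x,\delta)$ on which $\psi+\chi\ge\psi(x)$. Weak compactness of $D$ and epi-convergence give
$$\liminf_j\,\inf_D(\psi_j+\chi)\ge\psi(x).$$
So if $w_j\to x$ is a recovery sequence, both $(\psi_j+\chi)(w_j)$ and $\inf_D(\psi_j+\chi)$ tend to $\psi(x)$.

Ekeland's principle yields points $w_j'\to x$, with $\psi_j(w_j')\to\psi(x)$, that minimize $\psi_j+\chi+\eta\|\cdot-w_j'\|$ over $D$. For large $j$ they are interior to $D$. All subgradients of $\chi+\eta\|\cdot-w_j'\|$ lie in $-x^*+2\eta B^*$, so (T3) completes the proof. □

## 3. The exact formula and the spaces in which it holds

For proper functions $g_n$ that satisfy (3) with a common $r$, define
$$C_\lambda(z)=\omega^*\text{-}\limsup_{\substack{u\to z\\ n\to\infty}}\partial g_{n,\lambda}(u),\qquad F_\lambda(z)=\omega^*\text{-}\limsup_{\substack{u\to z\\ n\to\infty}}\partial^Fg_{n,\lambda}(u),$$
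$$R(x)=\overline{co}^*\Big\{\omega^*\text{-}\limsup_{\substack{z\to x\\ \lambda\to0^+}}\ \overline{co}^*C_\lambda(z)\Big\}.$$
The assumptions of [16] on $f,f_n:X\to\mathbb R$ are:

(A1) the functions $f$ and $f_n$ are $C^{1,1}$;

(A2) for each $h\in X$, the functions $\langle f_n'(\cdot),h\rangle$ satisfy (3) with a common $r$;

(A3) for each $h\in X$, $\langle f_n'(\cdot),h\rangle\overset{\rm epi}{\to}\langle f'(\cdot),h\rangle$.

When $g_n=\langle f_n'(\cdot),h\rangle$, we write $R_h(x)$ for $R(x)$. The conclusion of [16], Theorem 3.1 is the inclusion in statement (iv) below.

**Theorem 3.1.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ is reflexive and its dual norm is weakly locally uniformly rotund.*

(ii) *Whenever proper functions $g_n$ satisfy (3) with a common $r$ and epi-converge to a function $g$ that is finite and Lipschitz near $x$, we have $R(x)=\partial g(x)$.*

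(iii) *Whenever (A1)–(A3) hold, $R_h(x)=\partial\langle f'(\cdot),h\rangle(x)$ for all $x,h\in X$.*

(iv) *Whenever (A1)–(A3) hold, $R_h(x)\subset\partial\langle f'(\cdot),h\rangle(x)$ for all $x,h\in X$.*

On the way we obtain a finer formula, which requires neither Lipschitz continuity nor convex hulls.

**Theorem 3.2.** *Let $X$ satisfy (i). Let proper functions $g_n$ satisfy (3) with a common $r$ and epi-converge to a proper function $g$. Then for every $x\in\operatorname{dom}g$,*
$$\partial^Lg(x)=\omega^*\text{-}\limsup_{\substack{z\to x,\ \lambda\to0^+\\ g_\lambda(z)\to g(x)}}F_\lambda(z),\qquad \partial^\infty g(x)=\omega^*\text{-}\limsup_{\substack{z\to x,\ \lambda,t\to0^+\\ g_\lambda(z)\to g(x)}}tF_\lambda(z).\tag{7}$$

The proofs rest on four lemmas. The first two serve the direct statements, and the last two the converse.

**Lemma 3.3.** *Let $X$ satisfy (i). Then $H$ is single valued. If $v_j\rightharpoonup v$ and $\|v_j\|\to\|v\|$, then $H(v_j)\rightharpoonup H(v)$.*

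**Proof.** The case $v=0$ is clear. Otherwise, by homogeneity, we may assume $\|v_j\|=\|v\|=1$. For $p\in H(v)$ and $q_j\in H(v_j)$ we have $\|p+q_j\|\ge p[v_j]+1\to2$. By (1), $q_j\rightharpoonup p$. Constant sequences show that $H(v)$ is a singleton. □

**Lemma 3.4.** *Under the assumptions of Theorem 3.2, put*
$$Q_\lambda(z)=\{\lambda^{-1}H(z-y):\ y\in P_\lambda(z)\}.$$
*Then for every $z\in X$,*
$$\partial^Lg_\lambda(z)\subset F_\lambda(z)\subset Q_\lambda(z),\qquad\overline{co}^*C_\lambda(z)=\overline{co}^*Q_\lambda(z)=\partial g_\lambda(z).$$

**Proof.** Let $z_i\to z$ and $\partial^Fg_\lambda(z_i)\ni z_i^*\rightharpoonup z^*$. Lemmas 2.2(c) and 2.3 give $n_i\ge i$, $u_i\in B(z_i,1/i)$ and $u_i^*\in\partial^Fg_{n_i,\lambda}(u_i)$ with $\|u_i^*-z_i^*\|\le1/i$. Thus $z^*\in F_\lambda(z)$, which is the first inclusion.

Next let $z^*\in F_\lambda(z)$ be the weak limit of $u_j^*\in\partial^Fg_{n_j,\lambda}(u_j)$, where $u_j\to z$ and $n_j\to\infty$. Choose $t_j\in(0,1/j)$ such that, for all $\|k\|\le1$,
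$$t_j\langle u_j^*,k\rangle\le g_{n_j,\lambda}(u_j+t_jk)-g_{n_j,\lambda}(u_j)+t_j/j.\tag{8}$$
Let $y_j$ be a $(t_j/j)$-minimizer for $g_{n_j,\lambda}(u_j)$. By (5) and the convexity of $\phi$,
$$\langle u_j^*,k\rangle\le\frac2j+\frac1\lambda\langle H(u_j+t_jk-y_j),k\rangle.$$
Take the subsequence and the point $y\in P_\lambda(z)$ given by Lemma 2.2(b). The vectors $u_j+t_jk-y_j$ converge weakly to $z-y$, and their norms converge to $\|z-y\|$. Lemma 3.3 yields
$$\langle z^*,k\rangle\le\lambda^{-1}\langle H(z-y),k\rangle.\tag{9}$$
Since $y$ does not depend on $k$, we conclude that $z^*=\lambda^{-1}H(z-y)\in Q_\lambda(z)$.

Now let $z^*\in C_\lambda(z)$, so that the $u_j^*$ are Clarke subgradients. Fix $k$ with $\|k\|\le1$. By the definition of Clarke's derivative, (8) holds for this $k$ with some $t_j\in(0,1/j)$, after $u_j$ is replaced by a suitable point of $B(u_j,1/j)$. The same argument gives (9), with $y\in P_\lambda(z)$ now depending on $k$. By separation, $z^*\in\overline{co}^*Q_\lambda(z)$.

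Finally, for $y\in P_\lambda(z)$, $k\in X$ and $t>0$, inequality (5) gives
$$g_\lambda(z)-g_\lambda(z-tk)\ge\lambda^{-1}[\phi(z-y)-\phi(z-y-tk)].$$
Dividing by $t$ and letting $t\to0^+$, we get $g_\lambda^0(z;k)\ge\lambda^{-1}\langle H(z-y),k\rangle$. Hence $Q_\lambda(z)\subset\partial g_\lambda(z)$. Together with (T2) and $F_\lambda\subset C_\lambda$, this gives
$$\partial g_\lambda(z)=\overline{co}^*\partial^Lg_\lambda(z)\subset\overline{co}^*C_\lambda(z)\subset\overline{co}^*Q_\lambda(z)\subset\partial g_\lambda(z).\qquad\square$$

**Proof of Theorem 3.2.** We treat both formulas at once. For the first, $t_i=1$ for all $i$. For the second, $t_i\to0^+$.

Let $x_i\to x$, $g(x_i)\to g(x)$, $x_i^*\in\partial^Fg(x_i)$ and $t_ix_i^*\rightharpoonup x^*$. By Lemmas 2.2(c) and 2.3, there are $\lambda_i\le1/i$, $z_i$ and $z_i^*\in\partial^Fg_{\lambda_i}(z_i)$ with
$$\|z_i-x_i\|+|g_{\lambda_i}(z_i)-g(x_i)|+\|z_i^*-x_i^*\|\le1/i.$$
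Then $z_i^*\in F_{\lambda_i}(z_i)$ by Lemma 3.4, and $t_iz_i^*\rightharpoonup x^*$. This proves "$\subset$" in (7).

Conversely, let $z_i\to x$, $\lambda_i\to0^+$, $g_{\lambda_i}(z_i)\to g(x)$, $z_i^*\in F_{\lambda_i}(z_i)$ and $t_iz_i^*\rightharpoonup x^*$. By Lemma 3.4, $z_i^*=\lambda_i^{-1}H(z_i-y_i)$ with $y_i\in P_{\lambda_i}(z_i)$. From (4) we get $y_i\to x$. Since $g(y_i)\le g_{\lambda_i}(z_i)$ and $g$ is lower semicontinuous, $g(y_i)\to g(x)$.

Fix $i$ and apply (T3) at the minimizer $y_i$. We obtain $w_{ij},w_{ij}'\to y_i$ as $j\to\infty$, with $g(w_{ij})\to g(y_i)$, and $a_{ij}\in\partial^Fg(w_{ij})$ such that
$$\|a_{ij}-\lambda_i^{-1}H(z_i-w_{ij}')\|\to0.$$
Thus $\|a_{ij}\|\to\|z_i^*\|$, and $a_{ij}\rightharpoonup z_i^*$ by Lemma 3.3. Discarding finitely many $j$ for each $i$, we may assume
$$\|a_{ij}\|\le\|z_i^*\|+1,\qquad\|w_{ij}-y_i\|+|g(w_{ij})-g(y_i)|\le1/i.$$
The set of all $t_ia_{ij}$ is then bounded. It lies in a separable reflexive subspace of $X^*$, so its weak closure is weakly metrizable. We can therefore choose $j(i)$ with $t_ia_{i,j(i)}\rightharpoonup x^*$. This proves "$\supset$". □

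The converse part of Theorem 3.1 uses the following observation. If a segment lies almost on the dual sphere, then a function whose derivatives stay in that segment is changed by regularization essentially only by a constant.

**Lemma 3.5.** *Let $X$ be any Banach space. Let $p_n,q_n\in S^*$ with $\|p_n+q_n\|\to2$, put $w_n=q_n-p_n$, and suppose $w_n[h]\ge1$ for some $h$ and all $n$. There are $\varepsilon_n\to0^+$ such that the functions*
$$G_n(y)=p_n[y]+\varepsilon_n\arctan\big(w_n[y]/\varepsilon_n\big)$$
*are $1$-Lipschitz and satisfy, for every $\lambda>0$,*
$$G_n-\frac\lambda2\le G_{n,\lambda}\le G_n-\frac\lambda2+\lambda\varepsilon_n^2,\tag{10}$$
$$\frac{G_{n,\lambda}(\varepsilon_nh)-G_{n,\lambda}(0)}{\varepsilon_n}\ge p_n[h]+\frac\pi4-\lambda\varepsilon_n.\tag{11}$$

**Proof.** Put $\varepsilon_n^2=2-\|p_n+q_n\|+1/n$. Choose a unit vector $v_n$ with $(p_n+q_n)[v_n]\ge2-\varepsilon_n^2$. Every functional in the segment $[p_n,q_n]$ has norm at most $1$ and value at least $1-\varepsilon_n^2$ at $v_n$.

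All derivatives of $G_n$ lie in this segment. Hence $G_n$ is $1$-Lipschitz, which gives the first inequality in (10). Also $G_n(u-\lambda v_n)\le G_n(u)-\lambda(1-\varepsilon_n^2)$, which gives the second. Since $G_n(0)=0$ and $G_n(\varepsilon_nh)\ge\varepsilon_n(p_n[h]+\pi/4)$, inequality (11) follows from (10). □

**Lemma 3.6.** *Let $X$ be any Banach space, and let proper functions $g_n$ satisfy (3) with a common $r$. Let $K\subset X^*$ be weak\* sequentially compact, $k\in X$, $\lambda_i\to0^+$ and $\beta_i\to\beta$. Let $I_i$ be segments whose endpoints tend to $x$. Suppose that for each $i$ and all large $n$ there are*
$$u\in I_i\quad\text{and}\quad u^*\in K\cap\partial g_{n,\lambda_i}(u)\quad\text{with}\quad\langle u^*,k\rangle\ge\beta_i.$$
*Then $\langle x^*,k\rangle\ge\beta$ for some $x^*\in R(x)$.*

**Proof.** For fixed $i$, pass to a subsequence in $n$ along which $u$ converges in norm and $u^*$ converges weak\*. This gives $z_i\in I_i$ and $z_i^*\in K\cap C_{\lambda_i}(z_i)$ with $\langle z_i^*,k\rangle\ge\beta_i$. Take for $x^*$ the weak\* limit of a subsequence of $(z_i^*)$. □

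**Proof of Theorem 3.1.** (i)$\Rightarrow$(ii). Theorem 3.2 and $F_\lambda\subset C_\lambda$ give $\partial^Lg(x)\subset R(x)$. By (T2), $\partial g(x)\subset R(x)$.

For the other inclusion, let $\delta>0$ be so small that $g$ is Lipschitz on $B(x,2\delta)$. By (4) and $g_\lambda\le g$, we have $P_\lambda(z)\subset B(x,\delta)$ for $z$ near $x$ and small $\lambda$. For $y\in P_\lambda(z)$, (T1) gives $\lambda^{-1}H(z-y)\in\partial g(y)$. By Lemma 3.4, each $z^*\in\overline{co}^*C_\lambda(z)$ therefore satisfies
$$\langle z^*,k\rangle\le\sup_{y\in B(x,\delta)}g^0(y;k)\quad\text{for all }k\in X.$$
These inequalities pass to the elements of $R(x)$. Letting $\delta\to0$ and using the upper semicontinuity of $g^0(\cdot;k)$, we obtain $R(x)\subset\partial g(x)$.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. We prove (iv)$\Rightarrow$(i) in three steps.

*Step 1: a construction.* Suppose that $p$ and $(q_n)$ violate (1). After passing to a subsequence, we find $h$ such that $w_n=q_n-p$ satisfies $w_n[h]\ge1$ for all $n$. Apply Lemma 3.5 with $p_n=p$. Choose $\ell\in X^*$ with $\ell[h]=1$, and put
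$$f(y)=p[y]\,\ell[y]-\tfrac12\,p[h]\,\ell[y]^2,\qquad f_n(y)=f(y)+\frac{\varepsilon_n}{w_n[h]}\int_0^{w_n[y]}\arctan(s/\varepsilon_n)\,ds.$$
These functions are $C^{1,1}$. The map $f'$ is bounded and linear, and $\|f_n'(y)-f'(y)\|\le\pi\varepsilon_n$ for all $y$. Hence (A1)–(A3) hold. Moreover,
$$\langle f'(\cdot),h\rangle=p,\qquad\langle f_n'(\cdot),h\rangle=G_n.$$
So (iv) requires $R_h(0)\subset\{p\}$.

On the other hand, fix $\lambda$. For all large $n$, inequality (11) and Lebourg's theorem give $u\in[0,\varepsilon_nh]\subset[0,\lambda h]$ and $u^*\in B^*\cap\partial G_{n,\lambda}(u)$ with $\langle u^*,h\rangle\ge p[h]+\frac12$. By Lemma 3.6, this contradicts (iv), provided that all these $u^*$ lie in one weak\* sequentially compact set.

*Step 2: the norm is smooth and satisfies (1).* Suppose that $H(v)$ contains two distinct elements $p,q$ for some unit vector $v$. Then $\|p+q\|=2$, and Step 1 applies with $q_n=q$. The functions $G_n$, and hence $G_{n,\lambda}$, are invariant under translations by $\ker p\cap\ker q$. Their subgradients therefore lie in the compact set $B^*\cap\operatorname{span}\{p,q\}$, and we have a contradiction.

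Thus the norm is smooth, and $B^*$ is weak\* sequentially compact by (T4). Step 1 now excludes every violation of (1).

*Step 3: $X$ is reflexive.* Suppose not, and take $v_n,b_j$ from (T5). Let $b$ be a weak\* cluster point of $(b_j)$. Then $b[v_n]=0$ for all $n$. Put
$$c_1=b_1-b,\qquad c_j=4(b_j-b)\ \ (j\ge2),\qquad h=v_1.$$
Then $\|c_1\|\le2$, $\|c_j\|\le8$, and
$$\tfrac12\le c_1[v_n]\le1,\qquad c_j[v_n]\ge2\ \ (2\le j\le n),\qquad c_j[h]=0\ \ (j\ge2).\tag{12}$$
By the choice of $b$, we also have $\inf_jc_j[y]\le0$ for every $y\in X$. With $a^+=\max\{a,0\}$, define
$$\nu_n(y)=-\frac1n\log\sum_{j=1}^ne^{-nc_j[y]},\qquad f_n=-\frac12(\nu_n^+)^2,\qquad f=0.$$
The derivative $f_n'=-\nu_n^+\nu_n'$ is locally Lipschitz. We have $\nu_n\le\min_{j\le n}c_j$, and $\nu_n'(y)$ is a convex combination of $c_1,\dots,c_n$. Therefore
$$\|f_n'(y)\|\le8\min_{j\le n}c_j[y]^+\le16\|y\|.$$
In particular, $y_n\rightharpoonup y$ implies $\limsup\|f_n'(y_n)\|\le8\inf_jc_j[y]^+=0$. Hence (A1)–(A3) hold, and (iv) requires $R_h(0)\subset\{0\}$.

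Let $g_n=\langle f_n'(\cdot),h\rangle$ and $m_n(y)=e^{-nc_1[y]}\big/\sum_{j\le n}e^{-nc_j[y]}\in(0,1]$. By (12),
$$g_n=-c_1[h]\,m_n\,\nu_n^+,\qquad\nu_n=c_1+\frac1n\log m_n,\qquad-c_1^+\le g_n\le0.\tag{13}$$
Fix $\lambda$. We make three estimates.

First, for fixed $t>0$, (12) gives $m_n(tv_n)\ge(1+ne^{-nt})^{-1}\to1$. Hence $\limsup g_n(tv_n)\le-t/4$. With $t=\lambda/4$ we obtain
$$\limsup_n g_{n,\lambda}(0)\le-\frac\lambda{16}+\frac\lambda{32}=-\frac\lambda{32}.$$

Second, if $\|y+4\lambda h\|=\sigma\lambda$, then $c_1[y]^+\le\lambda(2\sigma-2)^+\le\lambda\sigma^2/2$. By (13), $g_{n,\lambda}(-4\lambda h)\ge0$.

Third, let $\|u\|<5\lambda$ and $\|y-u\|=\sigma\lambda$ with $\sigma\ge7$. Then
$$g_n(y)+\frac{\|y-u\|^2}{2\lambda}\ge\lambda\Big(\frac{\sigma^2}2-2\sigma-10\Big)\ge\frac\lambda2,$$
whereas $g_{n,\lambda}(u)\le0$. Lemma 2.1 gives $\partial g_{n,\lambda}(u)\subset7B^*$.

For all large $n$ we thus have $g_{n,\lambda}(-4\lambda h)-g_{n,\lambda}(0)\ge\lambda/40$. Lebourg's theorem gives $u\in[-4\lambda h,0]$ and $u^*\in7B^*\cap\partial g_{n,\lambda}(u)$ with $\langle u^*,-h\rangle\ge1/160$. By Step 2 and Lemma 3.6, $R_h(0)$ contains a nonzero element. This contradiction completes the proof. □

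**Remarks.** (1) For a lower semicontinuous function on a reflexive space,
$$\partial g(x)=\overline{co}^*[\partial^Lg(x)+\partial^\infty g(x)]$$
by [15], Theorems 2.38 and 3.57. So (7) also determines the Clarke subdifferential of a limit that is not Lipschitz.

(2) Reflexivity and the Kadec property do not imply (iv). By Step 2, it fails in $\mathbb R^2$ with the $\ell_1$ norm. The standing assumption on the dual norm in Section 2 of [16] therefore cannot simply be omitted, and (1) is its exact replacement.

(3) Smoothness is not sufficient either, and the Kadec property is not necessary. For $\gamma\in\{0,1\}$, give $\ell_2$ the equivalent norm whose dual norm $N_\gamma$ is defined by
$$N_\gamma(p)^2=\Big(|p_1|+\big(\textstyle\sum_{j\ge2}p_j^2\big)^{1/2}\Big)^2+\gamma p_1^2+\sum_{j\ge2}2^{-j}p_j^2 .$$

If $N_0^2$ is affine on a segment, the last sum forces the coordinates $j\ge2$ to be constant there, and then the first term forces $p_1$ to be constant. So $N_0$ is strictly convex and its predual norm is smooth. However, $N_0(e_1)=1$, $N_0(e_n)\to1$, $N_0(e_1+e_n)\to2$ and $e_n\rightharpoonup0$. Thus (1) fails, and so does (iv).

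For $\gamma=1$ and every $j\ge1$,
$$2N_1(p)^2+2N_1(q)^2-N_1(p+q)^2\ge2^{-j}(p_j-q_j)^2.$$
So (2) holds, and (i)–(iv) follow. For $n\ge2$ we have $2|p_1|+|p_n|\le\sqrt2\,N_1(p)$, with equality at $p=e_1$. Hence $\|2e_1+e_n\|=\|2e_1\|=\sqrt2$, and the norm is not Kadec.

## 4. A quantitative approach without reflexivity

Step 3 works because, outside reflexive spaces, epi-convergence does not control $g_n$ along all bounded sequences. We now measure the perturbation in the spirit of the Attouch-Wets distance. We call $\psi$ an *$\varepsilon$-perturbation of $g$ on $U$* if, for every $y\in U$,
$$\psi(y)\ge g(y)-\varepsilon\quad\text{and}\quad\psi(y')\le g(y)+\varepsilon\ \text{ for some }y'\in B(y,\varepsilon).$$
This holds when $|\psi-g|\le\varepsilon$ on $U$. It also allows $\psi=+\infty$ outside an $\varepsilon$-net. We assume:

(B1) $g$ is $\kappa$-Lipschitz on $U=B(x,\delta)$, where $\delta>0$;

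(B2) the proper functions $g_n$ satisfy (3) with a common $r$, and $g_n$ is an $\varepsilon_n$-perturbation of $g$ on $U$, where $\varepsilon_n\to0$.

**Theorem 4.1.** *For a Banach space $X$ the following are equivalent.*

(i) *The norm is uniformly Gateaux differentiable.*

(ii) *Whenever (B1) and (B2) hold, $\lambda_n\to0^+$ and $\varepsilon_n/\lambda_n\to0$, we have*
$$\overline{co}^*\Big\{\omega^*\text{-}\limsup_{\substack{u\to x\\ n\to\infty}}\partial g_{n,\lambda_n}(u)\Big\}=\partial g(x).\tag{14}$$

(iii) *Whenever (B1) and (B2) hold, $R(x)=\partial g(x)$.*

The proof uses an estimate that is valid for every norm. Put $\rho=2\kappa+3$ and
$$\mu_k(s)=\sup_{\|v\|\le\rho}\frac{\phi(v+sk)+\phi(v-sk)-2\phi(v)}s\qquad(k\in X,\ s>0).$$

**Lemma 4.2.** *Assume (B1) and let $r>0$. There is $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and $0\le\varepsilon\le\lambda$. Let $\psi$ be an $\varepsilon$-perturbation of $g$ on $U$ that satisfies (3), and let $\|u-x\|<\delta/2$. Then*
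$$|\psi_\lambda(u)-g(u)|\le(2+\kappa^2)\lambda,\qquad\partial\psi_\lambda(u)\subset\rho B^*,\tag{15}$$
*and for $\|k\|\le1$ and $0<s\le1$,*
$$\psi_\lambda^0(u;k)\le\sup_{y\in B(u,(\rho+2)\lambda)}g^0(y;k)+\mu_k(s)+\frac{(\rho+4)\varepsilon}{\lambda s}.\tag{16}$$

**Proof.** Let $\lambda\le\min\{1,1/(8r)\}$. We have
$$\psi_\lambda(u)\le g(u)+\varepsilon+\frac{\varepsilon^2}{2\lambda}\le g(u)+\frac32\lambda.$$
By (4), each $\lambda$-minimizer $y$ for $\psi_\lambda(u)$ satisfies $\|u-y\|^2\le M\lambda$, where $M$ depends only on $g$, $U$ and $r$. Choose $\lambda_0\le\min\{1,1/(8r)\}$ so that $\sqrt{M\lambda_0}$ and $(\rho+2)\lambda_0$ are less than $\delta/2$. For $\lambda\le\lambda_0$ we then have $y\in U$. Writing $\|u-y\|=\sigma\lambda$, we get
$$g(u)+\lambda\Big(\frac{\sigma^2}2-\kappa\sigma-1\Big)\le\psi(y)+\frac{\lambda\sigma^2}2\le g(u)+\frac52\lambda.$$
Thus $\sigma^2\le2\kappa\sigma+7$, and so $\sigma\le\rho$. The left inequality also gives $\psi_\lambda(u)\ge g(u)-(1+\kappa^2/2)\lambda$. With Lemma 2.1, this proves (15).

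Now take $u'\in B(u,\lambda)$ with $\|u'-x\|<\delta/2$, and $0<t\le\lambda s$. Let $y$ be a $t^2$-minimizer for $\psi_\lambda(u')$, and put $v=(u'-y)/\lambda$. Since $t^2\le\lambda$, we have $\|v\|\le\rho$. By (5) and the convexity of $\phi$,
$$\frac{\psi_\lambda(u'+tk)-\psi_\lambda(u')}t\le t+\frac{\phi(v+sk)-\phi(v)}s\le t+\mu_k(s)+\frac{\phi(v)-\phi(v-sk)}s.\tag{17}$$
The segment $[y,y+\lambda sk]$ lies in $B(u,(\rho+2)\lambda)$, which is interior to $U$. Choose $y'\in B(y+\lambda sk,\varepsilon)$ with $\psi(y')\le g(y+\lambda sk)+\varepsilon$. We compare $y$ with $y'$ in the infimum defining $\psi_\lambda(u')$. Since $\phi$ is $(\rho+2)$-Lipschitz on $B(0,\rho+2)$, this gives
$$g(y)-\varepsilon+\lambda\phi(v)\le t^2+g(y+\lambda sk)+\varepsilon+\lambda\phi(v-sk)+(\rho+2)\varepsilon.$$
Hence the last term of (17) is at most
$$\frac{g(y+\lambda sk)-g(y)}{\lambda s}+\frac{t^2+(\rho+4)\varepsilon}{\lambda s}.$$
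By Lebourg's theorem, the first quotient is at most the supremum in (16). Letting $u'\to u$ and $t\to0^+$ proves (16). □

**Proof of Theorem 4.1.** Assume (i). We first check that $\mu_k(s)\to0$ as $s\to0^+$. Let $s_j\to0^+$ and $\|v_j\|\le\rho$; we may assume $\|v_j\|\to c$. The quotient in the definition of $\mu_k$ lies between $0$ and $\langle a_j-a_j',k\rangle$, where $a_j=H(v_j+s_jk)$ and $a_j'=H(v_j-s_jk)$. The norms of both functionals tend to $c$, and their values at $v_j$ tend to $c^2$. Therefore $a_j-a_j'\xrightarrow{\omega^*}0$. This is trivial if $c=0$, and follows from (2) after normalization if $c>0$.

Let $\|k\|\le1$ and $0<s\le1$. By (16), the condition $\varepsilon_n/\lambda_n\to0$ and the upper semicontinuity of $g^0(\cdot;k)$, every $x^*$ in the left side of (14) satisfies
$$\langle x^*,k\rangle\le g^0(x;k)+\mu_k(s).\tag{18}$$
Similarly, for $z$ near $x$ and small $\lambda$, (16) gives
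$$\langle z^*,k\rangle\le\sup_{y\in B(z,(\rho+3)\lambda)}g^0(y;k)+\mu_k(s)\quad\text{for all }z^*\in\overline{co}^*C_\lambda(z).$$
So (18) also holds for $x^*\in R(x)$. Letting $s\to0^+$ shows that both sets lie in $\partial g(x)$.

For the opposite inclusions, fix $k$. Choose $y_i\to x$ and $t_i\to0^+$ such that
$$d_i=\frac{g(y_i+t_ik)-g(y_i)}{t_i}\to g^0(x;k)$$
and $I_i=[y_i,y_i+t_ik]\subset B(x,\delta/4)$. Suppose that
$$\varepsilon_n\le\lambda\le\min\Big\{\lambda_0,\ \frac{t_i}{2i(2+\kappa^2)}\Big\}.\tag{19}$$
Then (15) and Lebourg's theorem give $u\in I_i$ and $u^*\in\rho B^*\cap\partial g_{n,\lambda}(u)$ with $\langle u^*,k\rangle\ge d_i-1/i$.

The ball $\rho B^*$ is weak\* sequentially compact by (T4). Lemma 3.6 therefore yields $x^*\in R(x)$ with $\langle x^*,k\rangle\ge g^0(x;k)$. For (14), choose $n_i\ge i$ such that (19) holds with $n=n_i$ and $\lambda=\lambda_{n_i}$. A weak\* convergent subsequence of the corresponding $u^*$ gives such an $x^*$ in the left side of (14). Both sets are weak\* closed and convex, so by separation they contain $\partial g(x)$. This proves (ii) and (iii).

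Now suppose that (i) fails. Then (2) fails, so there are $p_n,q_n,h$ as in Lemma 3.5. If the norm is not smooth, we choose the sequences $(p_n)$ and $(q_n)$ constant. Passing to a subsequence, we may assume $\alpha-\frac14\le p_n[h]\le\alpha$ for some $\alpha$ and all $n$. With $G_n$ and $\varepsilon_n$ from Lemma 3.5, and $A=2\|h\|+1$, put
$$g=\inf_jp_j,\qquad g_n=\min\{g,\ G_n-A\varepsilon_n\}.$$
These functions are $1$-Lipschitz, and $g-(A+2)\varepsilon_n\le g_n\le g$. So (B1) and (B2) hold at $x=0$, with perturbation sizes $(A+2)\varepsilon_n$. Since $g(y+th)\le g(y)+t\alpha$ for $t>0$, we have $g^0(0;h)\le\alpha$.

Let $\lambda\varepsilon_n\le\frac14$ and $u\in\{0,\varepsilon_nh\}$. By (10),
$$G_{n,\lambda}(u)-A\varepsilon_n\le-\varepsilon_n\|h\|-\frac\lambda2\le g_\lambda(u).$$
Thus $g_{n,\lambda}=\min\{g_\lambda,\,G_{n,\lambda}-A\varepsilon_n\}$ equals $G_{n,\lambda}-A\varepsilon_n$ at both points. By (11) and Lebourg's theorem, there are $u\in[0,\varepsilon_nh]$ and $u^*\in B^*\cap\partial g_{n,\lambda}(u)$ with $\langle u^*,h\rangle\ge\alpha+\frac14$.

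All these $u^*$ lie in one weak\* sequentially compact set. In the smooth case it is $B^*$, by (T4). Otherwise it is $B^*\cap\operatorname{span}\{p_1,q_1\}$, as in Step 2 of the proof of Theorem 3.1. Lemma 3.6 now gives $R(0)\not\subset\partial g(0)$, so (iii) fails. Taking $\lambda_n=\sqrt{\varepsilon_n}$ and a weak\* convergent subsequence of the corresponding $u^*$ shows that (ii) fails as well. □

The condition $\varepsilon_n=o(\lambda_n)$ cannot be relaxed to $\varepsilon_n\le\gamma\lambda_n$, in any space and for any $\gamma>0$.

**Proposition 4.3.** *Let $X$ be any Banach space, $\|h\|=1$, $\gamma>0$ and $\lambda_n\to0^+$. There are functions $f_n$ satisfying (A1)–(A3) with $f=0$ and $\sup_X\|f_n'\|\le\gamma\lambda_n$, such that (14) fails at $x=0$ for $g_n=\langle f_n'(\cdot),h\rangle$ and $g=0$.*

**Proof.** Take $\ell\in H(h)$ and $f_n(y)=-\gamma\lambda_n^2\cos(\ell[y]/\lambda_n)$. The bound on $f_n'$ and (A1)–(A3) are clear. We have $g_n(y)=\gamma\lambda_n\sin(\ell[y]/\lambda_n)$, and so
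$$g_{n,\lambda_n}(u)=\lambda_nE(\ell[u]/\lambda_n),\qquad E(a)=\min_{b\in\mathbb R}\Big\{\gamma\sin b+\frac{(a-b)^2}2\Big\}.$$
The function $E$ is Lipschitz, and $E(-\pi/2)=-\gamma<E(0)$. Hence $E'(a)$ exists and is nonzero for some $a$. The nonzero functional $E'(a)\ell$ belongs to $\partial g_{n,\lambda_n}(\lambda_nah)$ for every $n$, whereas $\partial g(0)=\{0\}$. □

**Remark.** In a Hilbert space $\mu_k(s)=s\|k\|^2$. For $\varepsilon>0$, the choice $s=\sqrt{\varepsilon/\lambda}$ in (16) gives
$$\partial\psi_\lambda(u)\subset\overline{co}^*\bigcup_{y\in B(u,(\rho+2)\lambda)}\partial g(y)\ +\ (\rho+5)\sqrt{\varepsilon/\lambda}\;B^*.$$
A square-root dependence on $\varepsilon$ is known for weakly convex functions [5]. Here $g$ is only Lipschitz, and $\psi$ need not even be lower semicontinuous.

## 5. Recovery of second-order subdifferentials of Clarke's type

For a $C^{1,1}$ function $f$, put $f^{00}(x;k,h)=\langle f'(\cdot),h\rangle^0(x;k)$. The second-order subdifferential $\partial_c^2f(x)$ of [8] and [16] consists of the continuous bilinear forms $L$ with $L[k,h]\le f^{00}(x;k,h)$ for all $k,h\in X$. The inclusion in [16] gives a lower bound for $f^{00}$. The equalities above determine it.

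**Corollary 5.1.** *Let (A1) and (A2) hold, and let $x\in X$.*

(a) *Suppose that $X$ is reflexive, its dual norm is weakly locally uniformly rotund, and (A3) holds. Then*
$$f^{00}(x;k,h)=\max_{x^*\in R_h(x)}\langle x^*,k\rangle,\qquad\partial_c^2f(x)=\{L:\ L[\cdot,h]\in R_h(x)\text{ for all }h\in X\},$$
*where $L$ ranges over the continuous bilinear forms.*

(b) *Suppose that the norm is uniformly Gateaux differentiable and $\lambda_n\to0^+$. Suppose also that, for some neighbourhood $U$ of $x$ and each $h$,*
$$\sup_{y\in U}|\langle f_n'(y)-f'(y),h\rangle|=o(\lambda_n).$$
*Then the same formulas hold with $R_h(x)$ replaced by the left side of (14) for $g_n=\langle f_n'(\cdot),h\rangle$.*

**Proof.** By Theorem 3.1 in case (a) and Theorem 4.1 in case (b), the set in question equals $\partial\langle f'(\cdot),h\rangle(x)$. By (T1), this set is weak\* compact and convex, and its support function is $f^{00}(x;\cdot,h)$. □

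**Remark.** In a reflexive space, (A1)–(A3) imply that $g_n=\langle f_n'(\cdot),h\rangle$ converges to $g=\langle f'(\cdot),h\rangle$ uniformly on bounded sets. Indeed, let $y_j\rightharpoonup y$ and $n_j\to\infty$. Applying (A3) and Lemma 2.2(a) to $h$ and to $-h$ shows that both $g_{n_j}(y_j)$ and $g(y_j)$ tend to $g(y)$. Weak sequential compactness of balls gives the claim. Consequently, if the norm is also uniformly Gateaux differentiable, then (A1)–(A3) alone give (14) for each $x$ and $h$, provided that $\lambda_n\to0^+$ slowly enough.
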